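# Efficient estimation with right-censored and dependent data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a stationary $\alpha$-mixing sequence of lifetimes and covariates under i.i.d. right censoring. For every bounded linear functional of the marginal law, we determine the exact local asymptotic minimax risk, assuming only a summable bound on the mixing coefficients. We construct an estimator which attains this risk without a model for the dependence. In the absence of covariates, the Kaplan–Meier curve is efficient if and only if the lifetimes are independent, and its relative efficiency can be arbitrarily small. For a kernel-smoothed conditional survival function, the optimal variance is strictly below the i.i.d. variance whenever the other units carry information about the lifetime. For the conditional density no such gain is possible, and the local constant estimator is efficient.

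**Keywords.** right-censored data; $\alpha$-mixing; Kaplan–Meier estimator; local asymptotic minimax risk; conditional density function

**Mathematics Subject Classification.** 62G20; 62N02; 62G07.

## 1 Introduction

Most work on dependent censored data takes an estimator designed for independent observations and derives its limit law under mixing. Ying and Wei (1994) and Cai (1998) did this for the Kaplan–Meier estimator. El Ghouch and Van Keilegom (2008) and Guessoum and Ould-Saïd (2012) treated regression, and Liang and Peng (2010) and Xiong and Ou (2019) treated the conditional density. The kernel estimators have the same limiting variance as in the i.i.d. case, which Hart (1996) calls whitening by windowing.

These results do not say whether the estimators use the data well. If patients in one hospital have correlated lifetimes, then the observed lifetimes contain information about the censored ones. The estimators above ignore it. We ask how much of this information can be recovered when the form of the dependence is unknown.

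Efficiency theory exists in two neighbouring settings. Without censoring, the empirical estimator is efficient for Markov chains (Penev 1991; Greenwood and Wefelmeyer 1995). With censoring and independent subjects, Robins and Rotnitzky (1992) showed how to recover information from auxiliary variables; see Mao (2026) and Mukhin et al. (2026) for recent work on multistate histories. The closest results concern independent replicates of a censored vector of fixed length (van der Laan 1996; van der Laan and Robins 2003). They rest on an information operator which is bounded below by the probability of observing the whole vector. For one long sequence that probability tends to zero exponentially, and there are no replicates. We know of no efficiency bound or efficient estimator for this case.

This paper gives both. Theorem 3.1 shows that the optimal variance for a marginal functional is the complete-data long-run variance plus a cost of censoring, defined by a subadditive limit. It is attained by regressing the Kaplan–Meier weighted mean on log-rank statistics built from neighbouring units. Theorem 3.2 determines exactly when the Kaplan–Meier estimator attains it. Theorem 3.3 shows that whitening by windowing fails for optimal estimators: for a conditional survival function, dependent censored data can be strictly more informative than independent data with the same marginal law. Theorem 3.4 shows that the conditional density behaves differently, and that the variance obtained by Xiong and Ou (2019) is optimal.

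We borrow augmentation by censoring martingales and the information operator from the works just cited. The use of a growing number of moment conditions goes back to Chamberlain (1987) and Newey (1988). The new steps are the subadditive formula, a lower bound obtained by cutting the sequence at random without leaving the mixing class, and an analysis of the estimator for each fixed sequence of lifetimes.

Section 2 describes the model and the estimators, Section 3 states the results, and Section 4 gives examples. The theorems are proved in Section 5 and the lemmas in Section 6.

## 2 Estimation with dependent right-censored data

### 2.1 Dependence structure

Follow-up of each unit ends at a fixed time $\tau$, and $Y_i\in(0,\tau]$ is its lifetime stopped at $\tau$. Let $X_i$ be a real covariate, possibly constant, and put $W_i=(X_i,Y_i)$. The sequence $W=(W_i)_{i\in\mathbb Z}$ is stationary, with law $P$ and mixing coefficients
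$$\alpha_P(j)=\sup\{|P(A\cap B)-P(A)P(B)|:A\in\sigma(W_i,i\le0),\ B\in\sigma(W_i,i\ge j)\}.$$
Fix a strictly positive summable sequence $\bar\alpha$. The model $\mathcal P$ consists of all stationary laws with $\alpha_P\le\bar\alpha$.

The censoring times $C_i>0$ are i.i.d. and independent of $W$, with a fixed continuous survival function $H=e^{-L}$. We observe $O_i=(X_i,T_i,\delta_i)$ for $1\le i\le n$, where $T_i=Y_i\wedge C_i$ and $\delta_i=\mathbf 1\{Y_i\le C_i\}$. Write $E^W$ for integration over the censoring times with $W$ fixed.

Let $I$ be a finite set of indices and $S$ a bounded function of $(W_i)_{i\in I}$. A bounded function $\Psi$ of $(O_i)_{i\in I}$ is *unbiased for $S$* if $E^W\Psi=S$ for every $W$. One example is $S\prod_{i\in I}\delta_i/H(T_i)$. Define the *cost*
$$e(S;I)=\inf\{E(\Psi-S)^2:\Psi\text{ is unbiased for }S\}.$$

For a bounded function $\varphi$, put $S_m=\sum_{i=1}^m\varphi(W_i)$ and $e_m=e(S_m;[1,m])$. Errors on disjoint blocks are centred and independent given $W$, so $e_{m+m'}\le e_m+e_{m'}$. We may therefore define
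$$e=\lim_m\frac{e_m}m=\inf_m\frac{e_m}m,\qquad \sigma^2=\sum_{j\in\mathbb Z}\operatorname{Cov}(\varphi(W_0),\varphi(W_j)),\qquad \sigma_*^2=\sigma^2+e.\tag{2.1}$$

For a $\sigma$-field $\mathcal A\subset\sigma(W)$, let
$$v(\mathcal A)=\int_0^\tau\inf_{g\in L^2(\mathcal A)}E\big[(\varphi(W_0)-g)^2\mathbf 1\{Y_0\ge s\}\big]\frac{dL(s)}{H(s)}.$$
This is the cost in Robins and Rotnitzky (1992) when $\mathcal A$ is fully observed. Put $\mathcal A_r=\sigma(X_0,W_j:0<|j|\le r)$ for $r\le\infty$. Write $v_0$, $v_X$ and $v_\infty$ for the values of $v$ at the trivial $\sigma$-field, $\sigma(X_0)$ and $\mathcal A_\infty$.

### 2.2 Estimators

Our targets have the form $\theta(P)=E[k(X_0)\varphi(W_0)]/Ek(X_0)$. With kernels $K,\Lambda$ and bandwidths $h=h_n$, $b=b_n$, there are three cases.

| Case | $k(X)$ | $\varphi(W)$ | normalization $\nu_n$ |
|---|---|---|---|
| (M) marginal functional | $1$ | any bounded function | $n$ |
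| (C) conditional functional | $K((X-x)/h)$ | any bounded function of $Y$ | $nh$ |
| (D) conditional density | $K((X-x)/h)$ | $b^{-1}\Lambda((Y-y)/b)$ | $nhb$ |

A bar denotes an average over $1\le i\le n$. Put $\phi=k\varphi$ and
$$N_i(t)=\mathbf 1\{T_i\le t,\delta_i=0\},\qquad \hat R(s)=\overline{\mathbf 1\{T\ge s\}},\qquad \hat L(t)=\int_0^t\frac{d\bar N}{\hat R},\qquad \hat H(t)=\prod_{s\le t}(1-\Delta\hat L(s)).$$
The usual estimator is
$$\hat\theta_0=\hat\mu_0/\bar k,\qquad \hat\mu_0=\frac1n\sum_i\hat\psi_i,\qquad \hat\psi_i=\frac{\delta_i\phi(X_i,T_i)}{\hat H(T_i)}.$$
In case (M) with $\varphi=\mathbf 1\{Y>t\}$, it is the Kaplan–Meier estimator whenever $\hat R(\tau)>0$. In case (D), it is the local constant estimator of Xiong and Ou (2019).

To improve it, list all triples $(A_j,t_j,l_j)$, $j\ge1$, of the following kind. The set $A_j$ is a rational rectangle in finitely many coordinates of $(X_0,(O_i)_{i\ne0})$, the time $t_j\in(0,\tau]$ is a rational multiple of $\tau$, and $l_j\in\mathbb Z$. Order the list so that $|l_j|\le j$ and $A_j$ involves only indices in $[-j,j]$.

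Let $J=\lceil\log n\rceil$. For $j\le J$ and $J<i\le n-J$, put
$$w_{ij}=k(X_{i+l_j})\,\mathbf 1\{(X_i,(O_{i+l})_{l\ne0})\in A_j\},$$
and put $w_{ij}=0$ for the other $i$. Let $\hat u_i\in\mathbb R^J$ have entries $w_{ij}\{N_i(t_j)-\hat L(t_j\wedge T_i)\}$. Each entry of $\sum_i\hat u_i$ is a log-rank statistic for the censoring times. Set
$$\hat\gamma=\frac1n\sum_i\hat\psi_i\hat u_i,\qquad \hat\Gamma=\frac1n\sum_{|i-i'|\le J}\hat u_i\hat u_{i'}^\top,\qquad \hat\beta=\Big(\hat\Gamma_++\frac{\bar k}J\,\mathrm{Id}\Big)^{-1}\hat\gamma,$$
where $\hat\Gamma_+$ is the positive part of $\hat\Gamma$. The proposed estimator is
$$\hat\theta=\hat\mu/\bar k,\qquad \hat\mu=\frac1n\sum_i(\hat\psi_i-\hat\beta^\top\hat u_i).\tag{2.2}$$
It uses neither $H$ nor $\bar\alpha$. Both estimators are finally projected onto $[\inf\varphi,\sup\varphi]$, and take any value in that interval if $\bar k=0$.

## 3 Assumptions and the main results

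**(A1)** $P\in\mathcal P$, $H(\tau)>0$ and $P(Y_0=\tau)>0$.

**(A2)** $K$ and $\Lambda$ are bounded probability densities vanishing outside $[-1,1]$, and $h,b\to0$. Also $\bar\alpha(j)=O(j^{-\lambda})$ for some $\lambda>2$. The density $f_X$ is continuous and positive at $x$. The pairs $(X_0,X_j)$, $j\ge1$, have uniformly bounded densities near $(x,x)$.

**(A3)** For each $r$, the law of $(Y_0,(W_j)_{0<|j|\le r})$ given $X_0=x'$ is continuous in total variation at $x'=x$. We write $P^x$ for the resulting law of $W$ given $X_0=x$.

**(A4)** We have $0<y<\tau$. Near $(x,y)$, $W_0$ has a density $f$ which is continuous and positive at $(x,y)$. The pairs $(W_0,W_j)$, $j\ge1$, have uniformly bounded densities near $((x,y),(x,y))$. For each $r$, the law of $(W_j)_{0<|j|\le r}$ given $W_0=w$ is continuous in total variation at $w=(x,y)$.

As in Hájek (1972), we take the maximal risk over a neighbourhood of $P$, let $n\to\infty$, and then shrink the neighbourhood. Let $P_0$ and $P_{0j}$ be the laws of $W_0$ and $(W_0,W_j)$. The neighbourhood $\mathcal N_{r,\eta}$ consists of those $P'\in\mathcal P$ for which $P'_{0j}\le2(P_{0j}+P_0\otimes P_0)$ for all $j$, and
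$$|E_{P'}gF-E_PgF|\le\eta E_Pg\tag{3.1}$$
for all bounded $g=g(W_0)\ge0$ and all $F=F(W_{-r},\dots,W_r)$ with $|F|\le1$. Define
$$\mathcal R(\tilde\theta)=\inf_{r,\eta}\limsup_n\sup_{P'\in\mathcal N_{r,\eta}}\nu_nE_{P'}(\tilde\theta-\theta(P'))^2,$$
$$\mathcal R_*=\inf_{r,\eta}\liminf_n\inf_{\tilde\theta}\sup_{P'\in\mathcal N_{r,\eta}}\nu_nE_{P'}(\tilde\theta-\theta(P'))^2.$$
The inner infimum is over all estimators, including those which use $H$. An estimator is *efficient at $P$* if $\mathcal R(\tilde\theta)=\mathcal R_*$.

**Theorem 3.1.** *Consider case (M) under (A1).*

*(i) $\mathcal R_*=\mathcal R(\hat\theta)=\sigma_*^2$.*

*(ii) Under $P$, $\sqrt n(\hat\theta-\theta)\to N(0,\sigma_*^2)$ in distribution, and*
$$\frac1n\sum_{|i-i'|\le J}(\hat\psi_i-\hat\mu_0)(\hat\psi_{i'}-\hat\mu_0)-\hat\beta^\top\hat\gamma\longrightarrow\sigma_*^2\quad\text{in probability.}$$

*(iii) Suppose that $P$ is a Markov chain whose transition kernel dominates $cP_0$ for some $c\in(0,1)$. For each $\epsilon>0$ there are $A<\infty$ and a family of stationary, uniformly geometrically mixing laws $P^t$ with $P^0=P$ such that*
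$$\liminf_n\inf_{\tilde\theta}\sup_{|t|\le A/\sqrt n}nE_{P^t}(\tilde\theta-\theta(P^t))^2\ge\sigma_*^2-\epsilon.$$
*The laws of the sample for $|t|\le A/\sqrt n$ are contiguous to its law under $P$.*

**Theorem 3.2.** *In case (M) under (A1), $\mathcal R(\hat\theta_0)=\sigma^2+v_0$. Moreover,*
$$v_\infty\le e\le v_X\le v_0,\qquad\text{and } e<v_X\text{ whenever }v_\infty<v_X.$$
*Let $\varphi=\mathbf 1\{Y>t\}$ with $0<t<\tau$, and let $H$ be strictly decreasing on $[0,t]$. Then the Kaplan–Meier estimator is efficient if and only if*
$$P(Y_0>s\mid\mathcal A_\infty)=P(Y_0>s)\quad\text{a.s. for every }s\le t.\tag{3.2}$$
*In particular, without covariates and with $H$ strictly decreasing on $[0,\tau]$, it is efficient at every $t<\tau$ if and only if the $Y_i$ are independent.*

For case (C), let $e^x=\inf_re(\varphi(Y_0);[-r,r])$, computed under $P^x$. Let $v_0^x$ and $v_\infty^x$ be the values of $v_0$ and $v_\infty$ under $P^x$.

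**Theorem 3.3.** *Consider case (C) under (A1)–(A3), with $h\ge n^{-\kappa}$ for some $\kappa<1/3$. Then*
$$\mathcal R_*=\mathcal R(\hat\theta)=\frac{\|K\|_2^2}{f_X(x)}\big\{\operatorname{Var}(\varphi(Y_0)\mid X_0=x)+e^x\big\}.$$
*We have $v_\infty^x\le e^x\le v_0^x$, and $e^x<v_0^x$ whenever $v_\infty^x<v_0^x$. For an i.i.d. sequence with the same marginal law, $e^x=v_0^x$.*

**Theorem 3.4.** *Consider case (D) under (A1), (A2) and (A4), with $nh^3b\to\infty$. Then, with $f(y|x)=f(x,y)/f_X(x)$,*
$$\mathcal R_*=\mathcal R(\hat\theta_0)=\frac{f(y|x)\,\|K\|_2^2\,\|\Lambda\|_2^2}{H(y)f_X(x)}.$$

**Remark 3.1.** For $\varphi=\mathbf 1\{Y>t\}$, the i.i.d. value in Theorem 3.3 is the variance of the conditional Kaplan–Meier estimator of Beran (1981). If $H$ is strictly decreasing on $[0,t]$, the optimal variance is strictly smaller unless (3.2) holds under $P^x$. In Theorems 3.3 and 3.4 the target is the smoothed quantity, so estimators are compared at a common smoothing bias.

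**Remark 3.2.** Our censoring times are i.i.d., as in the simulations of Xiong and Ou (2019). Their theorems also allow serially dependent censoring, which we do not cover. The bounds refer to the whole mixing model, and knowledge of a smaller model may lower them. Except in Theorem 3.1(iii), the least favourable laws need not be contiguous to $P$.

## 4 Examples

**Example 4.1 (the loss can be arbitrarily large).** Fix a lifetime law with $P(Y>t)=1/2$ and $v_0>0$, where $\varphi=\mathbf 1\{Y>t\}$. Let the indicators $\varphi(Y_i)$ form a symmetric Markov chain which repeats its state with probability $p$. Given these indicators, draw the lifetimes independently. Then $\sigma^2=p/(4(1-p))$.

The statistic $1+(S_2-1)\delta_1\delta_2/(H(T_1)H(T_2))$ is unbiased for $S_2$, so $e\le p/(2H(\tau)^2)$. Since $v_0$ does not depend on $p$, the relative efficiency $\sigma_*^2/(\sigma^2+v_0)$ of the Kaplan–Meier estimator tends to zero with $p$.

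**Example 4.2 (shared frailty).** List patients by hospital, with i.i.d. geometric hospital sizes. The hospitals have i.i.d. nonconstant frailties $V$ in a compact subset of $(0,\infty)$. The covariates are i.i.d. normal and independent of these variables. Given all of them, the lifetimes are independent exponentials with rates $Ve^{X_i}$, stopped at $\tau$. Let $H$ be positive and strictly decreasing.

Assumptions (A1)–(A4) hold with a geometric $\bar\alpha$. The events $\{Y_0>t\}$ and $\{Y_1>t\}$ are positively correlated under both $P$ and $P^x$. Hence (2.2) strictly improves on the Kaplan–Meier and Beran variances, without using hospital labels. The local constant estimator of the conditional density remains efficient.

## 5 Proofs of the main results

We write $\tilde O(a_n)$ for $O(a_n\log^Cn)$ with some constant $C$. Time integrals are over $[0,\tau]$. Let $M_i(t)=N_i(t)-L(t\wedge T_i)$, and let $E_i$ denote integration over $C_i$ alone. For bounded integrands $g,g'$ not involving $C_i$, the standard counting process identities are
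$$\frac{\delta_i}{H(T_i)}=1-\int\frac{dM_i}H,\qquad E_i\int g\,dM_i=0,\qquad E_i\Big[\int g\,dM_i\int g'\,dM_i\Big]=\int gg'\,\mathbf 1\{Y_i\ge s\}H\,dL.\tag{5.1}$$

**Lemma 5.1.** *The difference of two unbiased statistics for the same $S$ on $I$ has the form $\sum_{i\in I}\int g_i\,dM_i$. Each $g_i$ is a bounded function of $s$, $X_i$ and $(O_j)_{j\in I\setminus\{i\}}$, and depends measurably on any additional parameter.*

**Lemma 5.2.** *Given $I$ and $\epsilon>0$, there is $B<\infty$ with the following property. For any law of $(W_i)_{i\in I}$ and any bounded $S$, put $V=\operatorname{Var}S+e(S;I)$. There are a centred function $a$ of $(W_i)_{i\in I}$ and an unbiased $\Psi$, both bounded by $B\|S\|_\infty$, such that $a^o=E(a\mid O_i,i\in I)$ satisfies*
$$(1-\epsilon)V\le E(a^o)^2\le E(aS)\le V,\qquad \operatorname{Var}\Psi\le(1+\epsilon)V.$$
*In particular, $e(S;I)$ is continuous in total variation as a function of the law. The same statements hold if some coordinates are never censored.*

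**Lemma 5.3.** *Under the assumptions for any of the three cases, put $\chi_n=(\nu_n/n)^{1/2}k(\varphi-\theta(P))/Ek$ and $S_{\ell,n}=\sum_{i=1}^\ell\chi_n(W_i)$. Then*
$$\mathcal R_*\ge\liminf_{\ell\to\infty}\liminf_{n\to\infty}\ell^{-1}\big\{\operatorname{Var}S_{\ell,n}+e(S_{\ell,n};[1,\ell])\big\}.$$

Let $\psi_i,u_i$ be $\hat\psi_i,\hat u_i$ with the true $H$ and $L$, and put $\xi_i=\psi_i-\phi(W_i)$. Since $E_i\xi_i=0$ and $E_iu_i=0$,
$$Q(\beta):=\frac1nE^W\Big\{\sum_i(\xi_i-\beta^\top u_i)\Big\}^2=Q(0)-2\beta^\top\gamma+\beta^\top\Gamma\beta,$$
where $\gamma=n^{-1}\sum_iE^W\psi_iu_i$ and $\Gamma=n^{-1}\sum_{|i-i'|\le J}E^Wu_iu_{i'}^\top$. Let $\beta_W$ minimize $Q(\beta)+\bar k|\beta|^2/J$. Put
$$\hat q(s)=\frac1n\sum_i\mathbf 1\{T_i\ge s\}\Big(\psi_i+\sum_j\beta_{W,j}w_{ij}\mathbf 1\{s\le t_j\}\Big),\qquad q=E^W\hat q,\qquad R=E^W\hat R,$$
$$Z=\frac1{\sqrt n}\sum_i\Big(\xi_i-\beta_W^\top u_i+\int\frac qR\,dM_i\Big).$$
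Let $\mathcal W$ be the event that at least $nP(Y_0=\tau)/2$ of $Y_1,\dots,Y_n$ equal $\tau$. Set $Z=0$ outside $\mathcal W\cap\{\bar k>0\}$.

**Lemma 5.4.** *Let $k\ge0$ and $\varphi$ be bounded uniformly in $n$. Uniformly over $W\in\mathcal W$ with $\bar k>0$, there is an event $\mathcal E$ of conditional probability $1-O(n^{-2})$ such that*
$$E^WZ=0,\qquad E^WZ^2=Q(\beta_W)-\int\frac{q^2}R\,dL\le\min_\beta\{Q(\beta)+\bar k|\beta|^2/J\},\tag{5.2}$$
$$E^W\big[\{\sqrt n(\hat\mu-\bar\phi)-Z\}^2\mathbf 1_{\mathcal E}\big]=\tilde O\big(1/(n\bar k^2)\big).\tag{5.3}$$
*The equalities in (5.2) and the bound (5.3) also hold with $\beta_W$ replaced by $0$ and $\hat\mu$ by $\hat\mu_0$. On $\mathcal E$, the quantities $\max_i|\hat\psi_i-\psi_i|$, $|\hat\gamma-\gamma|$ and $\bar k|\hat\beta-\beta_W|$ are $\tilde O(n^{-1/2})$. Finally, $E^W[\sup_{[0,\tau]}|H/\hat H-1|^2\mathbf 1_{\mathcal E}]=O(1/n)$.*

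These lemmas are proved in Section 6. We also use the fourth moment inequality for mixing sequences (Rio 2017, Chapter 2). For $|g|\le1$ and $P'\in\mathcal P$, it gives
$$E_{P'}\Big\{\sum_{i\le n}(g(W_i)-E_{P'}g)\Big\}^4\le Cn^2+Cn\sum_{j\le n}j^2\bar\alpha(j).\tag{5.4}$$
The right side is $o(n^3)$, and it is $O(n^2)$ under (A2). Hence, uniformly over small neighbourhoods, $P'(\mathcal W^c)=o(1/n)$, and $P'(\mathcal W^c)=O(n^{-2})$ under (A2).

### Proof of Theorem 3.1

*(i)* Lemma 5.3 and (2.1) give $\mathcal R_*\ge\sigma_*^2$.

For the upper bound, fix $\epsilon>0$. Choose $m$ and an unbiased $\Psi$ with $E(\Psi-S_m)^2<m(e+\epsilon)$. By Lemma 5.1,
$$\Psi=\sum_{i\le m}\Big(\psi_i-\int g_i\,dM_i\Big).$$
Approximate each $g_i$ in $L^2$ by a finite linear combination of functions $\mathbf 1_A\mathbf 1\{s\le t\}$ from our list, using only coordinates in the block. This preserves unbiasedness. By (5.1), a close enough approximation also preserves the strict inequality, so we assume that the $g_i$ have this form.

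Let $\beta'$ be the average of the $m$ coefficient vectors. It does not depend on $n$, apart from added zeros. Up to $O(J)$ bounded terms, $\sum_i(\xi_i-\beta'^\top u_i)$ is $m^{-1}$ times the sum of the translates of $\Psi-S_m$. Translates in one residue class modulo $m$ are uncorrelated. Minkowski's inequality therefore gives, uniformly in $P'$,
$$E_{P'}Q(\beta')\le m^{-1}E_{P'}(\Psi-S_m)^2+o(1).$$
By (5.2), $E_{P'}Z^2\le e+\epsilon+o(1)$ on a small enough neighbourhood.

Since $E^WZ=0$, the variable $Z$ is uncorrelated with $\bar\phi$. Summability of $\bar\alpha$ and (3.1) give $n\operatorname{Var}_{P'}\bar\phi\le\sigma^2+\epsilon+o(1)$ on a small enough neighbourhood. The estimator is bounded, so the complement of $\mathcal W\cap\mathcal E$ contributes $o(1)$ to the normalized risk. Now (5.3) yields $\mathcal R(\hat\theta)\le\sigma_*^2+2\epsilon$. This argument uses only total variation closeness of finite-dimensional laws.

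*(ii)* Let $\beta_P$ minimize $EQ(\beta)+|\beta|^2/J$. Define $Z_P$ as $Z$, with $\beta_P$ in place of $\beta_W$ and with $E$ in place of $E^W$ in $q$ and $R$.

The entries of $\gamma$ and $\Gamma$, the value $R(s)$, and the coefficients of $q(s)$ are averages of functions of $O(J)$ consecutive $W_i$, each bounded by $\tilde O(1)$. Their variances are thus $\tilde O(1/n)$. The inverse ridge matrices have norm at most $J$, and $R$ is bounded below on $\mathcal W$. Also $E^WZ_P^2=\tilde O(1)$ for every $W$. It follows that $E(Z-Z_P)^2\to0$.

Let $Z'=n^{-1/2}\sum_i(\xi_i-\beta'^\top u_i)$. The statistic $S_n+\sqrt n(Z_P+Z')/2$ is unbiased for $S_n$, so $E(Z_P+Z')^2\ge4e_n/n\ge4e$. By (i) and the parallelogram identity,
$$\limsup_nE(Z_P-Z')^2\le4\epsilon.$$
Up to end terms, $\sqrt n(\bar\phi-\theta)+Z'$ is a normalized sum of a bounded stationary sequence with summable mixing coefficients. Such a sum is asymptotically normal (Ibragimov and Linnik 1971, Theorem 18.5.4). Its limiting variance lies in $[\sigma_*^2,\sigma_*^2+\epsilon]$. Letting $\epsilon\to0$ proves the limit law.

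The same variance bounds and Lemma 5.4 show that the double sum in the variance estimator tends to $\sigma^2+E\xi_0^2$, and that $\hat\beta^\top\hat\gamma-\beta_P^\top E\gamma\to0$, both in probability. Finally,
$$E\xi_0^2-\beta_P^\top E\gamma=\min_\beta\{EQ(\beta)+|\beta|^2/J\}\to e,$$
by (i) and the bound $EQ(\beta)\ge e$.

*(iii)* Use the splitting of Nummelin (1978): at each step, with probability $c$, draw the next state from $P_0$, and otherwise use the residual kernel. Start a new block at the first such draw after the current block has reached length $m$. The blocks are i.i.d., with mean length $\bar m=m+(1-c)/c$. The first $m$ entries of a block have their law under $P$, and the rest depends on them only through $W_m$. The conditional mean of the block sum given these $m$ entries is $S=S_{m-1}+g(W_m)$, with $g$ bounded uniformly in $m$.

Let $e_m^+$ be the cost of $S$, or equivalently of $S_{m-1}$, when $O_1,\dots,O_{m-1}$ and $W_m$ are observed. We claim that
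$$e_m^+\ge me-C.\tag{5.5}$$
To see this, scan the indices downward from $n$, adding $\psi_i$ at each scanned index. If $C_i>\tau$ and $i\ge m$, then $W_i$ is known. In that case, also add an unbiased statistic with error at most $e_m^++1$ for the preceding $m-1$ terms, and skip them.

Given $W$, the successive errors are martingale differences, and their positions do not depend on $W$. At most $n/m$ groups are skipped, and the expected number of scanned indices is at most $n/(mH(\tau))+m$. The total mean squared error is therefore at most $(n/m)(e_m^++C)+Cm$. Given $W$ and the observations, the law of the unobserved $C_i$ depends only on the observations. Averaging over them produces an unbiased statistic with no larger error. Dividing by $n$ and letting $n\to\infty$ proves (5.5).

Take $a$ from Lemma 5.2 for $S$, with tolerance $\epsilon'$ and the last coordinate uncensored. Multiply the law of each block by $1+ta$, and let $P^t$ be the stationary version. Then $P^0=P$. The block lengths do not depend on $t$, are aperiodic and have geometric tails, so mixing is uniformly geometric. The likelihood ratio of the blocks meeting $[1,n]$ has second moment at most $(1+t^2Ea^2)^n$, which gives contiguity.

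We have $\theta(P^t)=\theta(P)+tE(aS)/\bar m$. Reveal the block boundaries and all entries of each block from the $m$th onward. The Fisher information is then $(1+o(1))nE(a^o)^2/\bar m$. The van Trees inequality (6.1) below gives the lower bound
$$(1-\epsilon')(\operatorname{Var}S+e_m^+)/\bar m-\pi^2/A^2.$$
Since $\operatorname{Var}S/m\to\sigma^2$, the result follows from (5.5). ∎

### Proof of Theorem 3.2

With $\beta_W=0$, formula (5.2) becomes
$$E^WZ^2=\int\min_{g\in\mathbb R}\frac1n\sum_i(\varphi(W_i)-g)^2\mathbf 1\{Y_i\ge s\}\frac{dL(s)}{H(s)}.$$
Its expectation under $P'$ is at most $v_0+O(\eta)$. Under $P$ it tends to $v_0$, by the ergodic theorem. As in the preceding proof, $\mathcal R(\hat\theta_0)=\sigma^2+v_0$.

By Lemma 5.1 and (5.1), the error of an unbiased statistic for one unit has the form
$$-\int\{\varphi(W_0)-g(s,X_0)\}\frac{dM_0(s)}{H(s)}.\tag{5.6}$$
Its second moment is minimized by $g(s,X_0)=E(\varphi(W_0)\mid Y_0\ge s,X_0)$, with minimum $v_X$. Hence $e\le e_1=v_X\le v_0$.

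Now let $\Psi$ be unbiased for $S_m$. Since the $C_i$ are independent,
$$E(\Psi-S_m)^2\ge\sum_{i\le m}E\{E(\Psi\mid W,C_i)-S_m\}^2.$$
The $i$th difference has the form (5.6) at index $i$, with $g$ allowed to depend on the other $W_j$ in the block. Thus
$$e_m\ge m\,v(\mathcal A_m)\ge m\,v_\infty.\tag{5.7}$$

Suppose that $v_\infty<v_X$. Let $g$ be the minimizer above, and let $\xi_i^*$ be the translates of (5.6). There are $r$, $t'$ and a bounded $\mathcal A_r$-measurable $F$ such that
$$d:=\int_0^{t'}E\big[F\{\varphi(W_0)-g(s,X_0)\}\mathbf 1\{Y_0\ge s\}\big]dL(s)\ne0.$$
Indeed, otherwise a countable dense family of such $F$ would show that $g(s,X_0)$ is optimal in $L^2(\mathcal A_\infty)$ for $L$-almost every $s$.

Let $U_i$ be the translates of the observable variable $U_0=M_0(t')F\prod_{0<|j|\le r}\delta_j/H(T_j)$. By (5.1), $E\xi_0^*U_0=-d$. Also $E\xi_i^*U_0=0$ for $i\ne0$, and $EU_iU_0=0$ for $|i|>r$. Adding $\beta\sum_{r<i\le m-r}U_i$ to $S_m+\sum_{i\le m}\xi_i^*$ and letting $m\to\infty$ gives
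$$e\le v_X-2\beta d+\beta^2(2r+1)EU_0^2.$$
A suitable $\beta$ makes the right side smaller than $v_X$.

It follows that $\hat\theta_0$ is efficient exactly when $v_\infty=v_0$. For $\varphi=\mathbf 1\{Y>t\}$, this says that
$$P(Y_0>t\mid\mathcal A_\infty)\,P(Y_0\ge s)=P(Y_0>t)\,P(Y_0\ge s\mid\mathcal A_\infty)$$
for $L$-almost every $s\le t$. Such $s$ are dense in $[0,t]$. Letting $s\downarrow0$ shows that the first factor is constant, and (3.2) follows. The converse is immediate. ∎

### Proof of Theorem 3.3

Under every $P'$ in a neighbourhood, a bounded function supported on $\{|X-x|\le h\}$ has covariance $O(\min\{h^2,\bar\alpha(j)\})$ at lag $j\ne0$. Since $\lambda>2$,
$$\sum_{j\ge1}\min\{h^2,\bar\alpha(j)\}=O(h^{2-2/\lambda})=o(h).\tag{5.8}$$
Consequently,
$$n\operatorname{Var}_{P'}\overline{k(\varphi-\theta(P'))}=h\big\{f_X(x)\|K\|_2^2\operatorname{Var}(\varphi(Y_0)\mid X_0=x)+O(\eta)+o(1)\big\}.\tag{5.9}$$

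*Upper bound.* Choose $\Psi$ on $[-r,r]$, unbiased for $\varphi(Y_0)$, with error less than $e^x+\epsilon$ under $P^x$. Fixing its argument $X_0$ at $x$, we may suppose that it does not involve $X_0$. As in Theorem 3.1, we may also suppose that its integrands are finite combinations from our list.

The shifts $l_j$ allow us to choose a fixed $\beta'$ for which $\sum_i(\xi_i-\beta'^\top u_i)$ is the sum of the translates of $k(X_0)(\Psi-\varphi(Y_0))$, up to $O(J)$ bounded terms. The covariances of these translates vanish beyond lag $2r$ and are $O(h^2)$ at the other nonzero lags. By (A3), (3.1) and (5.2), on a small enough neighbourhood,
$$E_{P'}Z^2\le hf_X(x)\|K\|_2^2(e^x+2\epsilon)+o(h).$$

By (5.4), the event $|\bar k/E_{P'}k-1|>\epsilon$ has probability $O(n^{-2}h^{-4})=o(1/(nh))$. Outside it, the remainder in (5.3) is $\tilde O(n^{-1}h^{-2})=o(h)$. Since $E_{P'}k=hf_X(x)(1+O(\eta)+o(1))$, these bounds and (5.9) give the upper bound.

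*Lower bound.* Fix $\ell$, and let $\Psi$ be unbiased for $S=\sum_{i\le\ell}k(X_i)\varphi(Y_i)$. Let $B_i$ be the event that no $X_j$ with $j\in[1,\ell]\setminus\{i\}$ lies in $[x-h,x+h]$. Fix $X_i=x'$ with $k(x')>0$. The statistic equal to $\Psi/k(x')$ on $B_i$, and to $\delta_i\varphi(T_i)/H(T_i)$ elsewhere, is unbiased for $\varphi(Y_i)$. Therefore
$$E[(\Psi-S)^2\mathbf 1_{B_i}\mid X_i=x']\ge k(x')^2\{c_\ell(x')-CP(B_i^c\mid X_i=x')\},$$
where $c_\ell(x')$ is $e(\varphi(Y_0);[-\ell,\ell])$ given $X_0=x'$. By (A3) and Lemma 5.2, $c_\ell(x')\to c_\ell(x)\ge e^x$ as $x'\to x$.

The events $B_i\cap\{k(X_i)>0\}$ are disjoint. Integrating and summing over $i$ gives
$$e(S;[1,\ell])\ge\ell hf_X(x)\|K\|_2^2e^x-o(h).$$
Subtracting a function of the covariates does not change the cost. The lower bound now follows from (5.8) and Lemma 5.3.

Finally, apply the argument of Theorem 3.2 under $P^x$ to the single term $\varphi(Y_0)$. Conditioning on $(W,C_0)$ gives $e^x\ge v_\infty^x$. Using $O_0$ alone gives $e^x\le v_0^x$. Adding a small multiple of $U_0$ makes this strict when $v_\infty^x<v_0^x$. For an i.i.d. sequence the two bounds coincide. ∎

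### Proof of Theorem 3.4

Put $\zeta=k(X)\Lambda((Y-y)/b)$ and $d=f(x,y)\|K\|_2^2\|\Lambda\|_2^2$. Formula (5.8), with $hb$ in place of $h$, gives $n\operatorname{Var}_{P'}\bar\zeta=hb\{d+O(\eta)+o(1)\}$. Weighting by $\delta_i/H(T_i)$ adds $E_{P'}[\zeta^2(1/H(Y)-1)]$, so the total is
$$hb\{d/H(y)+O(\eta)+o(1)\}.$$
Replacing $H$ by $\hat H$ changes the weighted mean by a term with second moment $O(E_{P'}\bar\zeta^2/n)=o(hb/n)$ on $\mathcal W\cap\mathcal E$, by the last assertion of Lemma 5.4. The centring term $b\theta(P')\bar k$ has variance $O(b^2h/n)=o(hb/n)$. The exceptional events have probability $O(n^{-2}h^{-4})$ as before, and the squared error on them is $O(b^{-2})$. They contribute $O(1/(nh^3b))=o(1)$ to the normalized risk. Dividing by $(b\bar k)^2$ proves the upper bound.

For the lower bound, fix $\ell$ and $D\ge1$. Condition on $W_0\in[x-h,x+h]\times[y-Db,y+Db]$. By (A4), the law of
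$$\big((X_0-x)/h,\ (Y_0-y)/b,\ (W_j)_{0<|j|\le\ell}\big)$$
converges in total variation to a product law whose first two factors are uniform. In the following infimum we may take $|g|\le\|\zeta\|_\infty$. Restricting the expectation to the rectangle, we obtain, uniformly in $s\le y-Db$,
$$\inf_{g\in L^2(\mathcal A_\ell)}E[(\zeta(W_0)-g)^2\mathbf 1\{Y_0\ge s\}]\ge hbf(x,y)\|K\|_2^2\Big(\|\Lambda\|_2^2-\frac1{2D}\Big)-o(hb).$$
Apply (5.7) to $\zeta$, and let $D\to\infty$ after $n\to\infty$. The cost of $\sum_{i\le\ell}\zeta(W_i)$ is then at least $\ell hb\,d(1/H(y)-1)-o(hb)$. Its variance is $\ell hb\,d+o(hb)$. Subtracting $b\theta(P)k$ from $\zeta$ leaves the cost unchanged and changes the variance by $o(hb)$. Lemma 5.3 completes the proof. ∎

## 6 Proofs of lemmas

### Proof of Lemma 5.1

First let $U=\delta U_1(T)+(1-\delta)U_0(T)$ be bounded, with mean zero for every value of $Y$; other arguments are held fixed. Then
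$$H(y)U_1(y)=-\int_0^yU_0H\,dL.$$
With $g=U_0-U_1$, this gives $dU_1=-g\,dL$ and $U_1(0+)=0$. Hence $U=(1-\delta)g(T)+U_1(T)=\int g\,dM$.

For $I=[1,m]$, let $\Pi_iU=\delta_i(E_iU)/H(T_i)$. This is a bounded function of the observations, because $W_i$ is known when $\delta_i=1$. Also $E_i\Pi_iU=E_iU$. If $E^WU=0$ for all $W$, then $\Pi_m\cdots\Pi_1U=0$, so
$$U=\sum_{i=1}^m(1-\Pi_i)\Pi_{i-1}\cdots\Pi_1U.$$
The $i$th term is annihilated by $E_i$, and the first paragraph applies to it. ∎

### Proof of Lemma 5.2

Let $\mathcal Ia=E^WE(a\mid O_i,i\in I)$ and $c=H(\tau)^{|I|}$. The operator $\mathcal I$ is self-adjoint, preserves means and contracts $L^\infty$. We have $a^o=a$ when no unit is censored, so $c\le\mathcal I\le1$ on $L^2$. Put
$$a=\sum_{j<N}(1-\mathcal I)^j(S-ES),\qquad \rho=S-ES-E^Wa^o,\qquad \Psi=ES+a^o+\rho\prod_{i\in I}\frac{\delta_i}{H(T_i)},$$
using bounded versions. Then $\Psi$ is unbiased, and the sup norms of $a$ and $\Psi$ are at most a constant $B(N,c)$ times $\|S\|_\infty$.

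Almost surely $\rho=(1-\mathcal I)^N(S-ES)$, so $E(a\rho)\ge0$ and $E(aS)\ge E(a^o)^2$. Every unbiased $\Psi'$ satisfies $E(aS)=E(a^o\Psi')$, and $V$ is the infimum of $\operatorname{Var}\Psi'$. Thus $E(aS)\le\|a^o\|_2\sqrt V$, which gives $E(a^o)^2\le E(aS)\le V$. Moreover,
$$\sqrt V\le\|\Psi-ES\|_2\le\|a^o\|_2+c^{-1/2}(1-c)^N\sqrt V.$$
Taking $N$ large proves the inequalities. Since $V\le\|S\|_\infty^2/c$, the cost is approximated, uniformly over all laws, by an infimum over uniformly bounded statistics. This proves continuity. The argument is unchanged if some coordinates are never censored. ∎

### Proof of Lemma 5.3

We use the van Trees inequality in the following form (Gill and Levit 1995). If a smooth family has Fisher information at most $\mathcal J$ on $|t|\le t_0$, then every estimator of $tD$ has maximal mean squared error at least
$$D^2/(\mathcal J+\pi^2/t_0^2).\tag{6.1}$$

*Construction.* Fix $\mathcal N_{r,\eta}$, numbers $p,\epsilon\in(0,1)$ with $4rp<\eta$, an integer $m$, and $A>0$. Cut each edge $(i,i+1)$ of $\mathbb Z$ independently with probability $p$. A block of length $\ell$ starts at a given index with probability $\omega_\ell=p^2(1-p)^{\ell-1}$, and $\sum_\ell\ell\omega_\ell=1$.

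For $\ell\le m$, take $a_\ell$ from Lemma 5.2 applied to $S_{\ell,n}$. For $\ell>m$, put $a_\ell=0$. Fill the blocks independently, giving a block of length $\ell$ the density $1+ta_\ell$ with respect to the $P$-law of $(W_1,\dots,W_\ell)$. Call the resulting stationary law $P^t$. For $|t|\le A/\sqrt n$ we have $|ta_\ell|\le\rho_n\to0$, because $\|\chi_n\|_\infty=o(\sqrt n)$.

*The laws $P^t$ belong to $\mathcal P$ for large $n$.* Let $F\in\sigma(W_i,i\le0)$ and $F'\in\sigma(W_i,i\ge j)$.

Suppose that $j\ge2m$. By stationarity of $P$, the conditional probability of $F$ given the cuts depends only on edges $(i,i+1)$ with $i<m$. That of $F'$ depends only on edges with $i\ge j-m$. These two conditional probabilities are therefore independent. Given the cuts, $F$ and $F'$ are independent unless $0$ and $j$ lie in one block. Such a block is unperturbed, so the conditional covariance is at most $\alpha_P(j)$ in absolute value. Hence $\alpha_{P^t}(j)\le\bar\alpha(j)$.

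Suppose that $j<2m$. Remove the perturbation from the blocks meeting $[0,j]$. This changes each probability by at most $(j+1)\rho_n$. The two conditional probabilities now depend on edges with $i<0$ and $i\ge j$, respectively. The indices $0$ and $j$ lie in one block with probability $(1-p)^j$. Therefore, for large $n$,
$$\alpha_{P^t}(j)\le(1-p)\bar\alpha(j)+3(j+1)\rho_n\le\bar\alpha(j).$$

*They belong to $\mathcal N_{r,\eta}$ for large $n$.* Under $P^0$, $W_0$ has law $P_0$ whatever the cuts. The interval $[-r,r]$ is cut with probability at most $2rp$, so (3.1) holds with $4rp$ in place of $\eta$. The law of $(W_0,W_j)$ is a mixture of $P_{0j}$ and $P_0\otimes P_0$. Finally, on any $N$ coordinates, the density of $P^t$ with respect to $P^0$ lies between $(1-\rho_n)^N$ and $(1+\rho_n)^N$.

*The risk.* Put
$$D_n=\sum_{\ell\le m}\omega_\ell E(a_\ell S_{\ell,n}),\qquad I_n=\sum_{\ell\le m}\omega_\ell E(a_\ell^o)^2.$$
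Since $E\chi_n^2=O(1)$, Lemma 5.2 gives $I_n\le D_n=O(1)$. Uniformly in $t$,
$$(\nu_n/n)^{1/2}\{\theta(P^t)-\theta(P)\}=tD_n\,\frac{E_Pk}{E_{P^t}k}=tD_n+o(n^{-1/2}).$$

Reveal the cuts and the censored observations in all blocks meeting $[1,n]$. The likelihood ratio is then a product of factors $1+ta_\ell^o$. On average there are $(n+\ell-1)\omega_\ell$ such blocks of length $\ell$, so the Fisher information is at most $(n+m)I_n/(1-\rho_n)$. By (6.1), the normalized minimax risk is at least $I_n-\pi^2/A^2-o(1)$. By Lemma 5.2,
$$I_n\ge(1-\epsilon)\sum_{\ell\le m}\omega_\ell\big\{\operatorname{Var}S_{\ell,n}+e(S_{\ell,n};[1,\ell])\big\}.$$
Let $n\to\infty$, then $A,m\to\infty$ and $\epsilon\to0$. Finally let $p\to0$. The probability weights $\ell\omega_\ell$ then escape to infinity, which proves the lemma. ∎

### Proof of Lemma 5.4

Throughout, $W$ is fixed. By (5.1), $\xi_i-\beta_W^\top u_i=-\int g_i\,dM_i$, where
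$$g_i(s)=\frac{\phi(W_i)}{H(s)}+\sum_j\beta_{W,j}w_{ij}\mathbf 1\{s\le t_j\},\qquad q(s)=\frac1n\sum_iE^W[g_i(s)\mathbf 1\{T_i\ge s\}].$$
Thus $n^{-1/2}\sum_i\int(q/R)\,dM_i$ has variance $\int(q^2/R)\,dL$. Its covariance with $n^{-1/2}\sum_i\int g_i\,dM_i$ has the same value. This proves (5.2). Since $Q(0)\le C\bar k$, we also have $|\beta_W|^2\le CJ$.

Consider the averages $\hat R(s)$, $\hat q(s)$, $\bar M(s)$ and $\bar u$, together with the versions of $\hat\gamma,\hat\Gamma$ computed from the true $H$. Changing one $C_i$ changes each of them by $\tilde O(1/n)$. By McDiarmid's inequality, they are all within $\tilde O(n^{-1/2})$ of their means on an event $\mathcal E$ of probability $1-O(n^{-2})$. This holds uniformly in $s$: each process is a combination of $O(J)$ bounded monotone processes, and each of those can be bracketed at $O(n)$ points.

On $\mathcal E$, the monotone function $\hat R$ is bounded away from zero, and
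$$\hat L-L=\int_0^\cdot\frac{d\bar M}{\hat R},\qquad \sup|\hat L-L|\le C\sup|\bar M|,\qquad -\log\hat H=\hat L+O(1/n).$$
Doob's inequality for the martingale $\bar M$ gives the last assertion of the lemma. We also obtain
$$\hat\psi_i=\psi_i\{1+(\hat L-L)(T_i)\}+\tilde O(1/n),\qquad \hat u_{ij}=u_{ij}-w_{ij}(\hat L-L)(t_j\wedge T_i).\tag{6.2}$$
Hence $\hat\gamma-\gamma$, $\hat\Gamma-\Gamma$ and $n^{-1}\sum_i\hat u_i$ are $\tilde O(n^{-1/2})$. The matrix $\Gamma$ is positive semidefinite, and taking the positive part contracts the Frobenius norm. Therefore
$$\hat\beta-\beta_W=\Big(\hat\Gamma_++\frac{\bar k}J\,\mathrm{Id}\Big)^{-1}\{\hat\gamma-\gamma-(\hat\Gamma_+-\Gamma)\beta_W\}=\tilde O(n^{-1/2}/\bar k).$$
Substituting (6.2) into (2.2) gives, on $\mathcal E$,
$$\sqrt n(\hat\mu-\bar\phi)-Z=\frac1{\sqrt n}\sum_i\int\hat g\,dM_i+\tilde O(n^{-1/2}/\bar k),\qquad \hat g=\frac{\hat q}{\hat R\vee(R(\tau)/2)}-\frac qR.\tag{6.3}$$

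The function $\hat g$ is not predictable, so we bound the sum directly. We have $E^W\|\hat g\|_\infty^2=\tilde O(1/n)$, and changing one $C_i$ changes $\hat g$ uniformly by $\tilde O(1/n)$. Put $G_i=\int(E_i\hat g)\,dM_i$. Then
$$G_i-\int\hat g\,dM_i=\tilde O(1/n),\qquad E_iG_i=0,\qquad E^WG_i^2=\tilde O(1/n).$$
For $i\ne j$,
$$E^WG_iG_j=E^W[(G_i-E_jG_i)(G_j-E_iG_j)]=\tilde O(n^{-2}).$$
Thus $E^W(\sum_i\int\hat g\,dM_i)^2=\tilde O(1)$, and (6.3) proves (5.3). The proof for $\hat\mu_0$ is the same with $\hat\beta=\beta_W=0$. ∎

## References

Beran, R. 1981. Nonparametric regression with randomly censored survival data. Technical report, University of California, Berkeley.

Cai, Z. 1998. Asymptotic properties of Kaplan–Meier estimator for censored dependent data. *Statistics & Probability Letters* 37: 381–389.

Chamberlain, G. 1987. Asymptotic efficiency in estimation with conditional moment restrictions. *Journal of Econometrics* 34: 305–334.

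El Ghouch, A., and I. Van Keilegom. 2008. Non-parametric regression with dependent censored data. *Scandinavian Journal of Statistics* 35: 228–247.

Gill, R.D., and B.Y. Levit. 1995. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1: 59–79.

Greenwood, P.E., and W. Wefelmeyer. 1995. Efficiency of empirical estimators for Markov chains. *Annals of Statistics* 23: 132–143.

Guessoum, Z., and E. Ould-Saïd. 2012. Central limit theorem for the kernel estimator of the regression function for censored time series. *Journal of Nonparametric Statistics* 24: 379–397.

Hájek, J. 1972. Local asymptotic minimax and admissibility in estimation. *Proceedings of the Sixth Berkeley Symposium* 1: 175–194.

Hart, J.D. 1996. Some automated methods of smoothing time-dependent data. *Journal of Nonparametric Statistics* 6: 115–142.

Ibragimov, I.A., and Yu.V. Linnik. 1971. *Independent and Stationary Sequences of Random Variables*. Groningen: Wolters-Noordhoff.

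Liang, H.Y., and L. Peng. 2010. Asymptotic normality and Berry–Esseen results for conditional density estimator with censored and dependent data. *Journal of Multivariate Analysis* 101: 1043–1054.

Mao, L. 2026. Aalen–Johansen as an augmented IPCW estimator. arXiv:2611.32026.

Mukhin, Y., T. Oprea, A. Anderer, C.L. Yu, and J. Bradic. 2026. Surrogate-powered causal inference with censored outcomes. arXiv:2610.05486.

Newey, W.K. 1988. Adaptive estimation of regression models via moment restrictions. *Journal of Econometrics* 38: 301–339.

Nummelin, E. 1978. A splitting technique for Harris recurrent Markov chains. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* 43: 309–318.

Penev, S. 1991. Efficient estimation of the stationary distribution for exponentially ergodic Markov chains. *Journal of Statistical Planning and Inference* 27: 105–123.

Rio, E. 2017. *Asymptotic Theory of Weakly Dependent Random Processes*. Berlin: Springer.

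Robins, J.M., and A. Rotnitzky. 1992. Recovery of information and adjustment for dependent censoring using surrogate markers. In *AIDS Epidemiology: Methodological Issues*, 297–331. Boston: Birkhäuser.

van der Laan, M.J. 1996. Efficient estimation in the bivariate censoring model and repairing NPMLE. *Annals of Statistics* 24: 596–627.

van der Laan, M.J., and J.M. Robins. 2003. *Unified Methods for Censored Longitudinal Data and Causality*. New York: Springer.

Xiong, X., and M. Ou. 2019. Nonparametric estimation of the conditional density function with right-censored and dependent data. arXiv:1907.04956.

Ying, Z., and L.J. Wei. 1994. The Kaplan–Meier estimate for dependent failure time observations. *Journal of Multivariate Analysis* 50: 17–29.
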